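# Constraint Sampling Without an Optimal Policy in Convex Control with Quadratic Effort Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee for constraint sampling in approximate linear programming draws states from the distribution of an optimal policy, which is the object being sought. We remove this circularity for discounted control problems with nonexpansive linear dynamics, convex state costs and state constraints, a quadratic cost of effort, and an arbitrary finite exogenous Markov state. Our scheme samples first-order (Euler) constraints under its own current policy. Suppose that $K$ bounded basis functions approximate the optimal marginal cost-to-go to within $\eta$, and that we know a bound $D$ on the optimal effort and on the approximation. Then $m$ sampled constraints yield, with high probability, a policy whose loss is at most $\eta^2/(1-\alpha)^2+\tilde O(KD^2/((1-\alpha)^3m))$, where $\alpha$ is the discount factor. No coverage, mixing, or Bellman-closure condition is needed. Along a single trajectory, without a simulator, the regret is logarithmic when $\eta=0$. The computed policy can replace the optimal one in the original reduced linear program, at a price of twice its loss. We apply the results to fluid queueing networks with quadratic service costs.

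*Key words:* approximate dynamic programming; constraint sampling; convex control; basis functions; queueing networks

## 1. Introduction

De Farias and Van Roy (2004) showed that a small sample of Bellman inequalities can stand in for all of them, provided the states are sampled from an optimal policy. They asked whether a known distribution would do in contexts of practical relevance. They also left open the quality of the resulting policy.

This paper answers both questions for a class of high-dimensional convex problems, using a different family of sampled constraints. In this class, an approximation can be tested on the states visited by its own greedy policy. If that policy is poor, the test reveals a direction that improves the approximation, even if the optimal policy visits entirely different states.

**1.1. Control with quadratic effort costs.** A state is a pair $s=(x,z)$, where $x\in\Re^d$ is controlled and $z$ is exogenous. The set $\mathcal Z$ of exogenous states is finite, and its size plays no role. In state $s$ we choose $y$ from a nonempty closed convex set $\mathcal Y\subseteq\Re^d$ and pay

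$$g(s,y)=\tfrac12\|x-y\|^2+h(y,z).$$

Here $h(\cdot,z)$ is nonnegative, continuous, and convex on $\mathcal Y$, and need not be smooth or strongly convex. We call $x-y$ the *effort*.

A triple $(F,w,z')$ is then drawn from a distribution that depends only on $z$, and the next state is

$$s'=(x',z'),\qquad x'=Fy+w.$$

The matrix $F$ has operator norm at most one. The noise $w$ and the initial distribution $c$ have finite second moments. Costs are discounted by $\alpha\in(0,1)$. Other positive definite effort costs reduce to this one by a change of coordinates, if $F$ is nonexpansive in the new coordinates. Models of this kind arise in production smoothing (Holt et al. 1960), trading with price impact (Gârleanu and Pedersen 2013), and speed scaling (Wierman et al. 2009).

Let $J_u$ be the cost-to-go function of a policy $u$. Let $J^*$ be the optimal cost-to-go function and $u^*$ an optimal policy. The *loss* of $u$ is $\ell(u)=\mathrm E_c[J_u-J^*]$. For a stationary, possibly randomized, policy, $\mu_u$ denotes the law of $(s_t,y_t)$ at an independent time $t$ with probabilities $(1-\alpha)\alpha^t$, starting from $c$.

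Let $\mathcal S$ be a set of states that contains the support of $c$ and all successors of decisions in $\mathcal Y$.

ASSUMPTION 1.1. *We know a scalar $D>0$ such that $\|x-u^*(s)\|\le D$ for all $s\in\mathcal S$.*

**1.2. The linear programming approach.** Given basis functions $\Phi$, the approximate linear program (ALP) of Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003) is

$$\text{maximize }\ \mathrm E_c[\Phi r]\quad\text{subject to}\quad g(s,y)+\alpha\,\mathrm E[(\Phi r)(s')\mid s,y]\ge(\Phi r)(s),\quad s\in\mathcal S,\ y\in\mathcal Y.\tag{1}$$

The reduced linear program (RLP) keeps a sample of these constraints and confines $r$ to a bounding set. Its analysis requires the sampling distribution to cover the states visited by $u^*$. This requirement matters in our class too: §3.3 gives an example with two basis functions in which sampling from $c$ needs exponentially many constraints in $d$.

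**1.3. Sampling under the current policy.** Define

$$W^*(y,z)=\mathrm E[J^*(Fy+w,z')\mid z],\qquad q^*=\alpha\nabla_yW^*.$$

We call $q^*$ the *marginal cost-to-go*. It satisfies the Euler equation

$$q^*(y,z)=\alpha\,\mathrm E\big[F^T(x'-u^*(s'))\mid y,z\big].\tag{2}$$

We approximate $q^*$ by $\Psi r$, where $\Psi(y,z)$ is a $d\times K$ matrix that is Borel in $y$ and has operator norm at most $L$ on $\mathcal Y\times\mathcal Z$. Its columns may be gradients of scalar basis functions, but need not be. For a known $B>0$, the scheme competes with all weights in

$$\mathcal N=\{r:\ \|r\|\le B,\ \|\Psi(y,z)r\|\le D\text{ on }\mathcal Y\times\mathcal Z\}.$$

It never has to test membership in $\mathcal N$.

A *field* is a Borel map $q:\mathcal Y\times\mathcal Z\to\Re^d$ with $\|q\|\le D$. The *$n$-step greedy policy* for $q$ acts as follows in state $(x,z)$. It takes $y^0$ to be the projection of $x$ on $\mathcal Y$, computes

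$$y^{j+1}=\arg\min_{y\in\mathcal Y}\Big\{g(s,y)+q(y^j,z)^Ty+\tfrac12\|y-y^j\|^2\Big\},\tag{3}$$

and plays $y^j$ for a uniformly random $j\in\{1,\dots,n\}$. Each step is a strongly convex program, whatever $q$ is. When $q$ is the gradient of an approximation to $\alpha W^*$, the fixed points of (3) are the stationary points of the usual greedy problem.

Fix a sample size $m$. Put $\beta=(1-\alpha)/4$, $V_0=(D/B)^2I$, and $r_1=0$, and write $\|r\|_V^2=r^TVr$. For $k=1,\dots,m$, the scheme takes three steps.

1. Let $r_k(y,z)$ be the point of $\{r:\|\Psi(y,z)r\|\le D\}$ nearest to $r_k$ in $\|\cdot\|_{V_{k-1}}$. Let $q_k(y,z)=\Psi(y,z)r_k(y,z)$, and let $u_k$ be the $m$-step greedy policy for $q_k$.
2. Draw $(s,y)$ from $\mu_{u_k}$ by simulation. Simulate one more transition, and let $y'$ be the decision of $u_k$ at $s'$. Put $\Psi_k=\Psi(y,z)$ and $b_k=\alpha F^T(x'-y')$. The *sampled constraint* is $\Psi_kr=b_k$.
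3. With $\bar r_k=r_k(y,z)$, move toward this constraint:

$$V_k=V_{k-1}+\Psi_k^T\Psi_k,\qquad r_{k+1}=\bar r_k-\beta^{-1}V_k^{-1}\Psi_k^T(\Psi_k\bar r_k-b_k).\tag{4}$$

The output $\hat u$ chooses $k$ uniformly at time zero and then follows $u_k$.

We assume that (3) and the projection in Step 1 are solved exactly. In expectation, the scheme solves $O(m^2/(1-\alpha))$ such convex programs and simulates $O(m/(1-\alpha))$ transitions.

**1.4. Results of our analysis.** All results concern the model of §1.1 under Assumption 1.1. Write

$$\Lambda_m=\ln\big(e+mL^2B^2/D^2\big).$$

(i) *A poor policy exposes its own error.* In expectation, the sampled constraint separates the current approximation from every good one. The margin is proportional to the loss of the current policy (Theorem 2.1).

(ii) *Sample complexity of a good policy.* Suppose that some $r\in\mathcal N$ satisfies $\|\Psi r-q^*\|\le\eta$. Then, with probability at least $1-\delta$,

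$$\ell(\hat u)\le\frac{\eta^2}{(1-\alpha)^2}+\frac{80D^2\,(K\Lambda_m+5\ln(1/\delta))}{(1-\alpha)^3\,m}$$

(Theorem 3.1). The error $\eta$ is not amplified by $K$, by $d$, or by a density ratio. The sample size for tolerance $\epsilon$ has order $K/\epsilon$, up to logarithms and factors of $D$ and $1/(1-\alpha)$. This is the order previously obtained with the idealized distribution.

(iii) *A known distribution for the RLP.* For bounded basis functions, sampling Bellman inequalities under $\hat u$ gives the accuracy of the ALP, up to $2\ell(\hat u)$ and a vanishing sampling term (Corollary 3.2).

(iv) *No simulator is needed.* Along one trajectory of length $T$, the regret is $O(KD^2\Lambda_T/(1-\alpha)^2)$ plus an approximation term (Theorem 5.1).

**1.5. Literature review.** Later work on the ALP either keeps the idealized distribution (Desai et al. 2012) or assumes some form of coverage. Fathi and Lee (2026) allow sampling distributions that dominate the optimal one. Lakshminarayanan et al. (2018) and Shariff and Szepesvári (2020) require a small set of states whose features generate those of the other states. Farias and Van Roy (2006) resample under the latest policy, as we do, but as a heuristic.

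Some structural assumption is unavoidable. Even when the basis represents the optimal value function exactly, planning in general Markov decision processes can require exponentially many queries (Weisz et al. 2022). It is also computationally hard with few actions (Kane et al. 2022, 2023). Positive results use a fixed number of actions without a polynomial running time (Weisz et al. 2021), coverability (Mhammedi et al. 2024), or elliptic noise (Mou 2026). Our problems have a continuum of actions and may be deterministic.

The closest analysis is that of Tsitsiklis and Van Roy (1997, 1999) for policy evaluation and optimal stopping. We borrow their idea that a time shift is controlled in the $L_2$ norm of the sampled process, together with their Pythagorean treatment of approximation error. In their settings the law of that process is fixed. For control, de Farias and Van Roy (2000) showed that on-policy fixed points exist under suitable exploration, but did not bound their error.

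Fitting marginal values along simulated trajectories is an old idea. It underlies parameterized expectations (den Haan and Marcet 1990) and dual heuristic programming (Werbos 1992). Devraj et al. (2021) analyze it for a fixed policy. Nascimento and Powell (2009) use concavity to avoid exploration with a tabular approximation. We know of no earlier global finite-sample guarantee for such a method, with an arbitrary fixed basis, when the decisions steer a high-dimensional state.

Our other tools are standard. Recursion (3) is an inexact proximal gradient method (Schmidt et al. 2011). Update (4) is an online Newton step (Hazan et al. 2007), with the projection of Luo et al. (2016). Schapire and Warmuth (1996) analyzed temporal differences through online learning, and Ross et al. (2011) used online learning to handle policy-dependent data in imitation. The new ingredient is Theorem 2.1, which needs no expert.

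**1.6. Organization of the paper.** Section 2 proves the separation inequality, and §3 derives the sample complexity bounds. Section 4 treats queueing networks. Section 5 dispenses with the simulator, and §6 states the limits of the results.

## 2. What a self-sampled constraint reveals

Define

$$\Delta(s,y)=g(s,y)+\alpha W^*(y,z)-J^*(s),\qquad v(s,y)=y-u^*(s).$$

Thus $\Delta$ is the cost of deviating once from an optimal policy.

LEMMA 2.1. *The function $J^*(\cdot,z)$ is finite, convex, and of at most quadratic growth. The optimal decision $u^*(s)$ is unique, and $\nabla_xJ^*(s)=x-u^*(s)$. The function $\alpha W^*(\cdot,z)$ is convex with an $\alpha$-Lipschitz gradient, which satisfies (2). Finally, $\|q^*\|\le\alpha D$ on $\mathcal Y\times\mathcal Z$, and*

$$\Delta(s,y)\ge\tfrac12\|v(s,y)\|^2,\qquad y\in\mathcal Y.\tag{5}$$

PROOF. Always choosing the same $\bar y\in\mathcal Y$ costs at most $\frac12\|x-\bar y\|^2$ plus a constant. Costs are nonnegative and have compact sublevel sets in $y$. Hence value iteration from zero increases to $J^*$, Bellman's equation holds, and its minimizers are optimal (Bertsekas and Shreve 1978, Chapter 9). Value iteration preserves convexity in $x$.

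Bellman's equation exhibits $J^*(\cdot,z)$ as the Moreau envelope of $h+\alpha W^*$ restricted to $\mathcal Y$. Its gradient is therefore $x-u^*(s)$ and is 1-Lipschitz (Moreau 1965). Differentiating under the expectation gives (2). The Lipschitz and norm bounds on $q^*$ follow from $\|F\|\le1$ and Assumption 1.1.

Inequality (5) holds because $\Delta(s,\cdot)$ is 1-strongly convex on $\mathcal Y$, with minimum zero at $u^*(s)$. □

The next lemma bounds the cost of a greedy decision by the error of the field *at that decision*. The error near the optimal decision does not appear.

LEMMA 2.2. *Let $q$ be a field, $s\in\mathcal S$, and $\tau=5D^2/(2n)$. The decision $y$ of the $n$-step greedy policy for $q$ satisfies $\|x-y\|\le3D$, $\Delta(s,y)\le4D^2$, and*

$$\mathrm E\,\Delta(s,y)\le\tfrac12\,\mathrm E\|(q-q^*)(y,z)\|^2+\tau.\tag{6}$$

PROOF. We suppress $z$. Write $v_j=v(s,y^j)$, $\Delta_j=\Delta(s,y^j)$, and $e_j=(q-q^*)(y^j)$. The objective in (3) is 2-strongly convex. Comparing its minimizer with $u^*(s)$ gives

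$$g(s,y^{j+1})-g(s,u^*(s))+q(y^j)^Tv_{j+1}+\tfrac12\|y^{j+1}-y^j\|^2+\|v_{j+1}\|^2\le\tfrac12\|v_j\|^2.$$

Smoothness and convexity of $\alpha W^*$, both applied at $y^j$, give

$$\alpha W^*(y^{j+1})-\alpha W^*(u^*(s))\le q^*(y^j)^Tv_{j+1}+\tfrac12\|y^{j+1}-y^j\|^2.$$

Add these inequalities and use $-e_j^Tv_{j+1}\le\frac12\|e_j\|^2+\frac12\|v_{j+1}\|^2$. The result is

$$\Delta_{j+1}+\tfrac12\|v_{j+1}\|^2\le\tfrac12\|v_j\|^2+\tfrac12\|e_j\|^2.\tag{7}$$

We have $\|e_j\|\le2D$ and $\|v_0\|\le\|x-u^*(s)\|\le D$. By (5), (7), and induction, $\|v_j\|\le2D$ and $\Delta_j\le4D^2$ for $j\ge1$. In particular, $\|x-y^j\|\le3D$.

Summing (7) over $j=0,\dots,n-1$ gives

$$\sum_{j=1}^n\Delta_j\le\tfrac12D^2+2D^2+\tfrac12\sum_{j=1}^n\|e_j\|^2,$$

which is (6). □

Under a greedy policy, effort is bounded, so $\mathrm E\,J^*(s_t)=O(1+t^2)$. The discounted sum of the terms $\Delta(s_t,y_t)$ therefore telescopes to the performance difference identity (Kakade and Langford 2002):

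$$(1-\alpha)\,\ell(u)=\mathrm E_{\mu_u}\Delta.\tag{8}$$

THEOREM 2.1. *Let $q$ and $q^\circ$ be fields, and let $u$ be the $n$-step greedy policy for $q$. Draw $(s,y)$ from $\mu_u$, followed by a transition and a decision $y'$ of $u$. Put*

$$G=q(y,z)-\alpha F^T(x'-y'),\qquad\rho=(q-q^\circ)(y,z).$$

*Then, with $\tau=5D^2/(2n)$,*

$$\mathrm E[G^T\rho]\ \ge\ 2\beta(1-\alpha)\,\ell(u)+\beta\,\mathrm E\|\rho\|^2-\tfrac12\,\mathrm E\|(q^\circ-q^*)(y,z)\|^2-\tau.\tag{9}$$

PROOF. Write $e=(q-q^*)(y,z)$ and $v'=v(s',y')$. We have $x'-y'=(x'-u^*(s'))-v'$. By (2),

$$\mathrm E[G^T\rho]=\mathrm E[e^T\rho]+\alpha\,\mathrm E[(F\rho)^Tv'].\tag{10}$$

We bound the two terms separately. Since $e-\rho=(q^\circ-q^*)(y,z)$, we have

$$e^T\rho=\tfrac12\|e\|^2+\tfrac12\|\rho\|^2-\tfrac12\|(q^\circ-q^*)(y,z)\|^2.\tag{11}$$

By (6), $\frac12\mathrm E\|e\|^2\ge\mathrm E_{\mu_u}\Delta-\tau$.

For the second term, observe that $\alpha$ times the law of $(s',y')$ is at most $\mu_u$. Together with (5), this gives $\frac{\alpha}{2}\mathrm E\|v'\|^2\le\mathrm E_{\mu_u}\Delta$. Also $\sqrt\alpha\le(1+\alpha)/2=1-2\beta$. Hence

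$$\alpha\,\mathrm E|(F\rho)^Tv'|\le\sqrt\alpha\;\mathrm E\Big[\tfrac12\|\rho\|^2+\tfrac\alpha2\|v'\|^2\Big]\le(1-2\beta)\Big(\tfrac12\mathrm E\|\rho\|^2+\mathrm E_{\mu_u}\Delta\Big).$$

Substituting both bounds in (10) and applying (8) proves (9). □

Take $q^\circ=\Psi r$. The left side of (9) is then an affine function of $r$ that can be estimated by running $u$. It is positive at every good weight vector as long as $u$ is sufficiently poor.

The proof uses $u^*$ only as a rule evaluated at states visited by $u$. It never follows the trajectory of $u^*$, which is why no change of measure occurs.

## 3. Sample complexity of a good policy

**3.1. The main bound.** For a field $q^\circ$, evaluate the following quantities at the point $(y,z)$ sampled in round $k$:

$$G_k=q_k-b_k,\qquad\rho_k=q_k-q^\circ,\qquad X_k(q^\circ)=G_k^T\rho_k-\tfrac\beta2\|\rho_k\|^2.$$

By Lemma 2.2, $\|b_k\|\le3D$. Hence

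$$\|G_k\|\le4D,\qquad|X_k(q^\circ)|\le5D\|\rho_k\|\le10D^2.\tag{12}$$

The following lemma is deterministic, so it is unaffected by the dependence of the samples on the weights.

LEMMA 3.1. *For every $r\in\mathcal N$, every sequence of sampled points, and all targets with $\|b_k\|\le3D$, update (4) satisfies*

$$\sum_{k=1}^mX_k(\Psi r)\le9D^2K\Lambda_m/\beta.$$

PROOF. The set onto which Step 1 projects is closed and convex, and contains $r$. Thus $\|\bar r_k-r\|_{V_{k-1}}\le\|r_k-r\|_{V_{k-1}}$. Since $\rho_k=\Psi_k(\bar r_k-r)$, expanding (4) gives

$$\|r_{k+1}-r\|_{V_k}^2\le\|r_k-r\|_{V_{k-1}}^2-\tfrac2\beta X_k(\Psi r)+\beta^{-2}\,G_k^T\Psi_kV_k^{-1}\Psi_k^TG_k.$$

The last quadratic form is at most

$$16D^2\operatorname{tr}\big(I-V_k^{-1}V_{k-1}\big)\le16D^2\ln(\det V_k/\det V_{k-1}).$$

Sum over $k$, and use $V_m\preceq(D^2/B^2+mL^2)I$ and $\|r\|_{V_0}\le D$. We obtain

$$\sum_kX_k(\Psi r)\le\tfrac\beta2D^2+\tfrac{8D^2}{\beta}K\Lambda_m\le9D^2K\Lambda_m/\beta.\qquad\square$$

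THEOREM 3.1. *Under Assumption 1.1, fix $r\in\mathcal N$ and $\delta\in(0,1)$. Let $\eta_k^2=\mathrm E_{\mu_{u_k}}\|\Psi r-q^*\|^2$. With probability at least $1-\delta$,*

$$\ell(\hat u)\le\frac{1}{(1-\alpha)^2}\cdot\frac1m\sum_{k=1}^m\eta_k^2+\frac{80D^2\,(K\Lambda_m+5\ln(1/\delta))}{(1-\alpha)^3\,m}.\tag{13}$$

PROOF. Write $X_k=X_k(\Psi r)$, and let $\mathrm E_k$ denote expectation given the first $k-1$ rounds. These rounds determine

$$a_k=2\beta(1-\alpha)\ell(u_k)-\tfrac12\eta_k^2-\tau,\qquad\tau=5D^2/(2m).$$

Theorem 2.1 gives $\mathrm E_kX_k\ge a_k+\frac\beta2\mathrm E_k\|\rho_k\|^2$.

Put $\zeta=\beta/(50D^2)$. By (12), $\zeta|X_k|\le1$ and $\zeta X_k^2\le\frac\beta2\|\rho_k\|^2$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathrm E_ke^{-\zeta X_k}\le1-\zeta\,\mathrm E_k\Big[X_k-\tfrac\beta2\|\rho_k\|^2\Big]\le e^{-\zeta a_k}.$$

Therefore $\exp(\zeta\sum_k(a_k-X_k))$ has expectation at most one. By Markov's inequality and Lemma 3.1, with probability at least $1-\delta$,

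$$\sum_ka_k\le\frac{D^2}{\beta}\big(9K\Lambda_m+50\ln(1/\delta)\big).$$

Moreover, $m\tau\le D^2K\Lambda_m/\beta$. Hence

$$2\beta(1-\alpha)\sum_k\ell(u_k)\le\tfrac12\sum_k\eta_k^2+\frac{10D^2}{\beta}\big(K\Lambda_m+5\ln(1/\delta)\big).$$

Divide by $2\beta(1-\alpha)m$ and substitute $\beta=(1-\alpha)/4$. □

The approximation error in (13) is a mean square under the scheme's own distributions, so a uniform bound is sufficient but not necessary. The size $B$ of the weights enters only through a logarithm. Only $q^*$ has to be approximated. Nothing is assumed about the cost-to-go functions of the policies $u_k$.

**3.2. Other approximation architectures.** The ALP is usually analyzed under a uniform bound on the error in values. Such a bound also suffices here, and the basis functions need not be differentiable. If a basis approximates $J^*$ uniformly, then its discounted one-step expectations approximate $\alpha W^*$ at least as well.

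COROLLARY 3.1. *Let $\phi_1,\dots,\phi_K$ be Borel, let $\eta_0>0$ and $\|r\|\le B$, and put $\kappa=2\sqrt{\eta_0}$. Suppose that $|\sum_jr_j\phi_j-\alpha W^*|\le\eta_0$ within distance $\kappa$ of $\mathcal Y$. With $\mathbf e_i$ the $i$th unit vector, define*

$$\Psi_{ij}(y,z)=\frac{\phi_j(y+\kappa\mathbf e_i,z)-\phi_j(y-\kappa\mathbf e_i,z)}{2\kappa},$$

*and suppose that $\|\Psi\|\le L$. If $D$ exceeds the largest optimal effort by at least $\sqrt{d\eta_0}$, then (13) holds with first term $d\eta_0/(1-\alpha)^2$.*

PROOF. By Lemma 2.1, the first-order Taylor remainders of $\alpha W^*$ at $y\pm\kappa\mathbf e_i$ both lie in $[0,\kappa^2/2]$. Each coordinate of $\Psi r-q^*$ is therefore at most $\kappa/4+\eta_0/\kappa=\sqrt{\eta_0}$ in absolute value. Thus $\|\Psi r-q^*\|^2\le d\eta_0$ and $r\in\mathcal N$. □

Linearity was used only in Lemma 3.1. Let $\mathcal F$ be any finite class of at least two fields. Give $f\in\mathcal F$ a weight proportional to $\exp(\zeta\sum_{j<k}X_j(f))$, and let $q_k$ be the weighted mean.

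Under these weights, $q_k-f$ has mean zero. By (12), the weighted mean of $e^{\zeta X_k(f)}$ is then at most one. So the total unnormalized weight never increases, and $\sum_kX_k(f)\le\zeta^{-1}\ln|\mathcal F|$ for every $f$. Theorem 3.1 therefore holds for $\mathcal F$, with $6\ln|\mathcal F|$ in place of $K\Lambda_m$. This variant has to enumerate $\mathcal F$.

**3.3. A known distribution for the RLP.** We first show why $c$, the simplest heuristic choice, is inadequate.

Take $\mathcal Y=[-1,1]^d$, $x'=y$, and $h(y)=\frac\lambda2\|y\|^2$ with $\lambda=1-\alpha/2$. Let $c$ be uniform on $\mathcal Y$. Substitution in Bellman's equation shows that $J^*(x)=\|x\|^2/4$ on $\mathcal Y$. So $\mathrm E_cJ^*=d/12$, and the ALP with basis $\{1,\|x\|^2\}$ is exact.

By Hoeffding's inequality, $m$ states drawn from $c$ all satisfy $\|x\|^2\ge d/4$ with probability at least $1-me^{-d/72}$. At such states, every decision costs at least $\|x\|^2/6\ge d/24$. The constant function $d/(24(1-\alpha))$ then satisfies all constraints at the sampled states. If $\alpha\ge3/4$ and the bounding set admits this function, the RLP has relative error at least one.

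The distribution $\psi=\frac1m\sum_k\mu_{u_k}$, which we can simulate, repairs this. We use Theorem 2.1 of de Farias and Van Roy (2004), which states the following. Given a feasible system of linear inequalities in $K'$ variables, draw

$$N\ge\frac4\epsilon\Big(K'\ln\frac{12}\epsilon+\ln\frac2\delta\Big)\tag{14}$$

of them independently from $\psi$, where $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, every solution of the sampled inequalities violates a set of inequalities of $\psi$-measure at most $\epsilon$.

COROLLARY 3.2. *Let $\Phi$ consist of $K'$ bounded basis functions. Let the bounding set of the RLP contain an optimal solution $\tilde r$ of (1), and suppose that $|\Phi r|\le\theta$ on $\mathcal S$ for all $r$ in that set. Draw $N$ constraints from $\psi$, with $N$ as in (14). With probability at least $1-\delta$, every optimal solution $\hat r$ of the RLP satisfies*

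$$\mathrm E_c|J^*-\Phi\hat r|\le\mathrm E_c|J^*-\Phi\tilde r|+2\ell(\hat u)+\frac{4\theta\epsilon}{1-\alpha}.$$

PROOF. We adapt the argument of de Farias and Van Roy (2004). Since $\Phi\tilde r\le J^*$ and $\tilde r$ is feasible for the RLP,

$$\mathrm E_c|J^*-\Phi\hat r|=\mathrm E_c[J^*-\Phi\hat r]+2\mathrm E_c(\Phi\hat r-J^*)^+\le\mathrm E_c|J^*-\Phi\tilde r|+2\mathrm E_c(\Phi\hat r-J^*)^+.$$

Let $\nu(s,y)\in[0,2\theta]$ be the amount by which $\hat r$ violates the constraint at $(s,y)$. Telescoping along $u_k$ bounds $\Phi\hat r-J_{u_k}$, at each initial state, by the expected discounted sum of $\nu$. Since $J_{u_k}\ge J^*$,

$$\mathrm E_c(\Phi\hat r-J^*)^+\le\ell(u_k)+\mathrm E_{\mu_{u_k}}\nu/(1-\alpha).$$

Average over $k$. By the cited theorem, $\mathrm E_\psi\nu\le2\theta\epsilon$ with probability at least $1-\delta$. □

## 4. Example: Controlled queueing networks

**4.1. Problem formulation.** Consider $d$ stations with infinite buffers that process divisible work. A fraction $P_{ij}$ of the work served at station $i$ moves to station $j$. The routing matrix $P$ is substochastic with spectral radius below one. Put $R=I-P^T$, so that $R^{-1}\ge I$ entrywise.

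Given queue lengths $\xi\ge0$, we choose service amounts $\sigma\ge0$ with $\xi-R\sigma\ge0$. Work may pass through several stations in one period. The cost is

$$\frac1d\Big(\mathbf 1^T(\xi-R\sigma)+\tfrac12\|\sigma\|^2\Big),$$

the average queue length plus the average energy cost. Arrivals $a\ge0$ then occur. They have finite second moments, may be correlated across stations, and are modulated by $z$. The initial queue lengths also have finite second moments.

Multiply the costs by $d$ and pass to workloads $x=R^{-1}\xi$. This gives the model of §1.1, with

$$y=x-\sigma,\quad\mathcal Y=\{y:Ry\ge0\},\quad h(y)=\mathbf 1^TRy,\quad F=I,\quad w=R^{-1}a,$$

and $\mathcal S=\mathcal Y\times\mathcal Z$, except that the constraint $\sigma\ge0$ is missing. We call this model the *relaxation*.

LEMMA 4.1. *Every policy for the relaxation can be converted into a network policy whose cost is no greater in any period. The two problems have the same optimal cost, and $J^*(\cdot,z)$ is nondecreasing on $\mathcal Y$.*

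PROOF. The cone $\mathcal Y$ is closed under the componentwise minimum $\wedge$. Indeed, if $y,y'\in\mathcal Y$ and $y_i\le y_i'$, then $(R(y\wedge y'))_i\ge(Ry)_i\ge0$. Also, $h$ is nondecreasing, because $\mathbf 1^TR\ge0$.

Run the relaxed policy on a virtual state $x_t$, using the observed arrivals. In the network, start from $\bar x_0\le x_0$ with $\bar x_0\in\mathcal Y$, and choose $\bar y_t=\bar x_t\wedge y_t\in\mathcal Y$. By induction, $\bar x_t\le x_t$. The service amounts $(\bar x_t-y_t)^+$ are nonnegative and at most $|x_t-y_t|$, and $h(\bar y_t)\le h(y_t)$. All three claims follow. □

**4.2. A bound on $D$.** The optimal effort per station is bounded independently of the size, topology, and load of the network.

LEMMA 4.2. *Assumption 1.1 holds with $D=\sqrt d/(1-\alpha)$.*

PROOF. Fix $z$ and $x\in\mathcal Y$, and let $U=h+\alpha W^*$. By Lemma 4.1, $U$ is nondecreasing on $\mathcal Y$. Replacing $u^*(s)$ by $x\wedge u^*(s)$ therefore does not raise the cost. By uniqueness, $\sigma=x-u^*(s)\ge0$.

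Inequality (5) at $y=x$ gives $\|\sigma\|^2\le U(x)-U(u^*(s))$.

Put $\omega=R^{-1}\sigma$. Then $\omega\in\mathcal Y$ and $\omega\ge\sigma$, so $U(x)\le U(u^*(s)+\omega)$. A controller can hold the extra workload $\omega$ forever, at a cost of $h(\omega)=\mathbf 1^T\sigma$ per period. Hence

$$\|\sigma\|^2\le\frac{\mathbf 1^T\sigma}{1-\alpha}\le\frac{\sqrt d\,\|\sigma\|}{1-\alpha}.\qquad\square$$

THEOREM 4.1. *In the network of §4.1, let $\Psi$ be any basis with $\|\Psi\|\le L$. Suppose that some $r$ with $\|r\|\le B$ satisfies $\frac1d\|\Psi r-q^*\|^2\le\eta^2\le1$ on $\mathcal Y\times\mathcal Z$, where $q^*$ is the marginal cost-to-go of the relaxation. With probability at least $1-\delta$, the scheme produces a network policy whose loss, in the original units, is at most*

$$\frac{\eta^2}{(1-\alpha)^2}+\frac{80\,(K\Lambda_m+5\ln(1/\delta))}{(1-\alpha)^5\,m}.$$

PROOF. Take $D$ from Lemma 4.2. We have $\|\Psi r\|\le\alpha D+\sqrt d=D$, so $r\in\mathcal N$. Apply Theorem 3.1, convert the policy by Lemma 4.1, and divide by $d$. □

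Each step (3) is a convex quadratic program. The number of stations affects the sample size only through $K$ and the logarithm $\Lambda_m$.

## 5. Dealing with a single trajectory

The scheme of §1.3 restarts from $c$ in every round. We now show that it can instead learn while controlling the system. The controller observes $s_t$ and, after each transition, $F_t$. It does not need to know the transition law.

One timing issue arises. The target $b_t=\alpha F_t^T(x_{t+1}-y_{t+1})$ is available only after the next decision. We therefore keep two copies of update (4), one for even times and one for odd times.

At time $t$, the copy with the parity of $t$ supplies a field $q_t$, and we play the $T$-step greedy policy for $q_t$. Once $y_{t+1}$ is chosen, that copy is updated with the point $(y_t,z_t)$ and the target $b_t$. As is natural under discounting, we measure regret by the sum of the deviation costs $\Delta_t=\Delta(s_t,y_t)$.

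THEOREM 5.1. *Under Assumption 1.1, for every $r\in\mathcal N$,*

$$\mathrm E\sum_{t=0}^{T-1}\Delta_t\le\frac{1}{2(1-\alpha)}\,\mathrm E\sum_{t=0}^{T-1}\|(\Psi r-q^*)(y_t,z_t)\|^2+\frac{80D^2K\Lambda_T}{(1-\alpha)^2}.$$

PROOF. Define $G_t$, $\rho_t$, and $X_t=X_t(\Psi r)$ as in §3.1. Let $\eta_t^2=\mathrm E\|(\Psi r-q^*)(y_t,z_t)\|^2$ and $\tau=5D^2/(2T)$.

The field $q_t$ is fixed before $y_t$ is drawn, so (6) applies at time $t$. Identity (10) used only the conditional law of the transition, so it holds as well. By (5), its last term is at least $-\frac\alpha2\mathrm E\|\rho_t\|^2-\alpha\mathrm E\Delta_{t+1}$. Combining these facts with (11) and $\beta\le1-\alpha$, we obtain

$$\mathrm EX_t\ge\mathrm E\Delta_t-\alpha\mathrm E\Delta_{t+1}-\tfrac12\eta_t^2-\tau.$$

Sum over $t<T$. Apply Lemma 3.1 to each copy, and use $\Delta_T\le4D^2$. This gives

$$(1-\alpha)\sum_{t<T}\mathrm E\Delta_t\le\tfrac12\sum_{t<T}\eta_t^2+\frac{72D^2K\Lambda_T}{1-\alpha}+\tfrac52D^2+4D^2,$$

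which implies the claim. □

When the basis represents $q^*$ exactly with weights in $\mathcal N$, the regret is logarithmic in $T$. No exploration is added, and the exogenous chain need not mix.

## 6. Closing remarks

For convex control with quadratic effort costs, constraints sampled under the current policy yield a performance guarantee. Their number has the same order in $K$ and $1/\epsilon$, up to logarithms, as in the idealized analysis. The results have three limits.

(i) The effort cost must be quadratic. Convex constraints on the post-decision state are allowed. Constraints on the effort, such as service capacities, are not covered unless they can be removed as in Lemma 4.1. Neither are discrete jobs.

(ii) The constraints that drive the scheme are Euler equations. We do not show that repeatedly solving the RLP on its own samples converges.

(iii) The idealized theorem matches the ALP for every basis. Corollary 3.2 has the additional term $2\ell(\hat u)$, which we can show to be small only when a good basis is available. We do not know whether this term can be removed in polynomial time.

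## References

Bertsekas, D. P., S. E. Shreve. 1978. *Stochastic Optimal Control: The Discrete Time Case.* Academic Press.

de Farias, D. P., B. Van Roy. 2000. On the existence of fixed points for approximate value iteration and temporal-difference learning. *J. Optim. Theory Appl.* **105** 589–608.

de Farias, D. P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. *Oper. Res.* **51** 850–865.

de Farias, D. P., B. Van Roy. 2004. On constraint sampling in the linear programming approach to approximate dynamic programming. *Math. Oper. Res.* **29** 462–478.

den Haan, W. J., A. Marcet. 1990. Solving the stochastic growth model by parameterizing expectations. *J. Bus. Econom. Statist.* **8** 31–34.

Desai, V. V., V. F. Farias, C. C. Moallemi. 2012. Approximate dynamic programming via a smoothed linear program. *Oper. Res.* **60** 655–674.

Devraj, A. M., I. Kontoyiannis, S. P. Meyn. 2021. Differential temporal difference learning. *IEEE Trans. Automat. Control* **66**.

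Farias, V. F., B. Van Roy. 2006. Tetris: A study of randomized constraint sampling. *Probabilistic and Randomized Methods for Design under Uncertainty.* Springer.

Fathi, M., C.-G. Lee. 2026. Approximate dynamic programming with basis function learning. arXiv:2611.24737.

Gârleanu, N., L. H. Pedersen. 2013. Dynamic trading with predictable returns and transaction costs. *J. Finance* **68** 2309–2340.

Hazan, E., A. Agarwal, S. Kale. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning* **69** 169–192.

Holt, C. C., F. Modigliani, J. F. Muth, H. A. Simon. 1960. *Planning Production, Inventories, and Work Force.* Prentice-Hall.

Kakade, S., J. Langford. 2002. Approximately optimal approximate reinforcement learning. *Proc. ICML.*

Kane, D., S. Liu, S. Lovett, G. Mahajan. 2022. Computational-statistical gap in reinforcement learning. *Proc. COLT.*

Kane, D., S. Liu, S. Lovett, G. Mahajan, C. Szepesvári, G. Weisz. 2023. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.

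Lakshminarayanan, C., S. Bhatnagar, C. Szepesvári. 2018. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Trans. Automat. Control* **63** 1185–1191.

Luo, H., A. Agarwal, N. Cesa-Bianchi, J. Langford. 2016. Efficient second order online learning by sketching. *Proc. NIPS.*

Mhammedi, Z., D. J. Foster, A. Rakhlin. 2024. The power of resets in online reinforcement learning. arXiv:2404.15417.

Moreau, J.-J. 1965. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** 273–299.

Mou, W. 2026. Continuous-time reinforcement learning: Ellipticity enables model-free value function approximation. arXiv:2602.06930.

Nascimento, J. M., W. B. Powell. 2009. An optimal approximate dynamic programming algorithm for the lagged asset acquisition problem. *Math. Oper. Res.* **34** 210–237.

Ross, S., G. Gordon, J. A. Bagnell. 2011. A reduction of imitation learning and structured prediction to no-regret online learning. *Proc. AISTATS.*

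Schapire, R. E., M. K. Warmuth. 1996. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning* **22** 95–121.

Schmidt, M., N. Le Roux, F. Bach. 2011. Convergence rates of inexact proximal-gradient methods for convex optimization. *Proc. NIPS.*

Schweitzer, P., A. Seidmann. 1985. Generalized polynomial approximations in Markovian decision processes. *J. Math. Anal. Appl.* **110** 568–582.

Shariff, R., C. Szepesvári. 2020. Efficient planning in large MDPs with weak linear function approximation. arXiv:2007.06184.

Tsitsiklis, J. N., B. Van Roy. 1997. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* **42** 674–690.

Tsitsiklis, J. N., B. Van Roy. 1999. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Automat. Control* **44** 1840–1851.

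Weisz, G., P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, C. Szepesvári. 2021. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. arXiv:2102.02049.

Weisz, G., C. Szepesvári, A. György. 2022. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. arXiv:2110.02195.

Werbos, P. J. 1992. Approximate dynamic programming for real-time control and neural modeling. *Handbook of Intelligent Control.* Van Nostrand Reinhold.

Wierman, A., L. L. H. Andrew, A. Tang. 2009. Power-aware speed scaling in processor sharing systems. *Proc. IEEE INFOCOM.*
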